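\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,latexsym}
\usepackage[a4paper,hmargin=1.9cm]{geometry}
\usepackage{hyperref}

\newcommand{\proof}{\paragraph{Proof}}
\newcommand{\carre}{\hfill$\Box$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}_+}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\tilde{\varrho}}
\newcommand{\cM}{\mathcal{M}}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}

\title{Nonparametric inference for mean-field queueing systems:\\ optimal recovery of pairwise interaction kernels from an empty start}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks
\begin{document}
\maketitle

\begin{abstract}
\noindent The routing and service policies of a mean-field queueing network are encoded in its interaction kernels, but inference for such networks has so far dealt with a few rate parameters. In this paper, we estimate the kernels themselves. We consider $N$ queues whose arrival and service rates are linear in the empirical measure, with kernels that are arbitrary functions of two queue lengths, bounded above and away from zero. The network starts empty, and only its queue-length histogram is recorded, at discrete epochs in a fixed time window. We prove that the minimax rate for the entry $(i,j)$ of a kernel is
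\[
N^{-1/2}\big(\log N/\log\log N\big)^{i+2j+1},
\]
and that consistent estimation has a sharp threshold at $i+2j\sim\log N/\log\log N$. An explicit least squares estimator attains both limits and is asymptotically normal. It needs $N^{\eps}$ snapshots when the service mechanism is known and $N^{1+\eps}$ when it is not, while the lower bounds hold even if every queue is watched continuously. The empty start is essential. For i.i.d.\ initial lengths with any other law having all exponential moments, the entries $(i,0)$ cannot be estimated uniformly at any polynomial rate. Pairwise interaction is also a natural boundary, since three-body interactions cannot in general be estimated consistently from an empty start.
\end{abstract}

\section{Introduction}
Mean-field models describe a large service system by letting each queue interact with the empirical distribution of all queue lengths. The best known example is the supermarket model of Vvedenskaya et al.\ \cite{VDK} and Mitzenmacher \cite{Mitz}, and Dawson et al.\ \cite{DTZ} studied the balancing of queues through a mean-field interaction function. In performance analysis, the interaction is given and the behavior of the network is deduced. An observer of a real system faces the converse problem, since the load can be monitored while the rule that produces it is hidden.

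Statistical inference for mean-field systems goes back to Kasonga \cite{Kasonga}, and its nonparametric side has been developed mainly for diffusions interacting through a convolution. Della Maestra and Hoffmann \cite{DMH} constructed a consistent estimator of the interaction, and Lang and Lu \cite{LangLu} studied least squares based on the limiting equation. Logarithmic rates were obtained in \cite{BPP}, and polynomial rates under other conditions in \cite{ABPPZ}. Two works are particularly close to ours. Belomestny et al.\ \cite{BPZ} reach a nearly parametric rate in a prediction norm, prove a logarithmic lower bound for the interaction function itself, and single out the inverse of a Gram matrix as the main difficulty for linear estimators. Nickl et al.\ \cite{NPR} obtain polynomial rates for a Sobolev potential from noisy measurements of the limiting equation, provided that the initial condition is not too smooth. The principle that a well-prepared initial state can reveal the interaction is due to them. In these works the kernel depends on the difference of two states, so the inverse problem is a deconvolution. Queueing policies have no such invariance, because they may treat idle servers or thresholds in a special way.

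Less is known for systems with jumps. Parametric results include \cite{DF} for Hawkes processes and \cite{DLV} for neurons. Following the call in \cite{Zhao}, Lambadaris et al.\ \cite{LSSZ} estimated the arrival and service rates of the supermarket model from $m$ snapshots of the empirical measure. Their least squares estimator (LSE) is asymptotically normal when $m/\sqrt N\to\infty$. They left open the nonparametric estimation of the interaction kernel of a general mean-field queueing system, and suggested that the stationary regime might be used for it.

We solve this problem for pairwise interactions with bounded, positive kernels. A queue of length $i$ receives tasks at rate $\sum_jK(i,j)\varrho^N_j$ and completes them at rate $\sum_jS(i,j)\varrho^N_j$, where $\varrho^N$ is the empirical measure. We assume only that the entries lie between two positive constants. No smoothness, decay or symmetry is required. Put
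\begin{equation}\label{rate}
L=L_N:=\frac{\log N}{\log\log N},\qquad r_N(i,j):=\frac{L_N^{\,i+2j+1}}{\sqrt N}.
\end{equation}
Suppose that the network starts empty and is observed once, over a fixed window which may be arbitrarily short. We construct an approximate LSE which estimates every fixed entry at the rate $r_N(i,j)$ and provides confidence intervals. It uses $m\geq N^\eps$ snapshots if $S$ is known, and $m\geq N^{1+\eps}$ if both kernels are unknown. It is also consistent simultaneously for all entries with $i+2j\leq(1-\eps)L_N$. We prove that neither the rate nor this region can be improved in the minimax sense, even with continuous observation of all individual queues. We then show that the empty start is the only light-tailed i.i.d.\ initial condition for which all entries can be estimated at a polynomial rate. From an equilibrium start, increasing $N$ need not even give consistency.

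One point of the method deserves mention here. Each row of a kernel has infinitely many unknowns, and they must be read from a single function of time, $\sum_jK(i,j)\varrho_j(t)$. The regressors $\varrho_j$ are nearly collinear and solve a nonlinear equation with arbitrary coefficients, so no formula for them is available. We continue this equation to complex time and prove that $|\varrho_j(z)/\varrho_{j-1}(z)|$ is comparable to $|z|/j$ on a disc which depends neither on $j$ nor on the kernels. The proof uses a boundary argument known as Jack's lemma \cite{Jack}. As a consequence, linear combinations of $\varrho_0,\dots,\varrho_J$ satisfy Markov-type inequalities, like polynomials of degree $J$. The scale $L_N$ itself is familiar from the estimation of entire functions \cite{Ibr} and of Poisson mixtures \cite{Heng}.

The paper proceeds as follows. Section \ref{model} presents the model and the stability estimate for its mean-field limit. Section \ref{inference} constructs the estimator and states its consistency, rate and asymptotic normality. Section \ref{optimal} contains the lower bounds, and Section \ref{conc} discusses what remains open. The proofs are collected in the appendices.

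\section{Queueing network with pairwise mean-field interaction}\label{model}
\subsection{The setting}
Fix $0<a<b$ and $T>0$. Let $\Theta$ be the set of pairs $\theta=(K,S)$ of functions on $\Z^2$ such that $S(0,\cdot)=0$ and all other entries of $K$ and $S$ belong to $[a,b]$. For $x\in\ell_1$, write $(Kx)_i=\sum_jK(i,j)x_j$, and similarly for $S$. We denote by $\mathcal P$ the set of probability vectors on $\Z$, and by $e_j$ the unit vectors.

The network consists of $N$ queues with lengths $X^N_1(t),\dots,X^N_N(t)$ and empirical measure
\[
\varrho^N_j(t):=\frac1N\sum_{n=1}^N\one_{\{X^N_n(t)=j\}},\qquad j\in\Z .
\]
It is a Markov chain in which each queue of length $i$ gains a task at rate $(K\varrho^N(t))_i$ and loses one at rate $(S\varrho^N(t))_i$. Its law is $\Pp_\theta$ and its natural filtration is $(\mathcal F_t)$. Except in Theorem \ref{thm-start} and its proof, {\em all queues are empty at time $0$}.

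For example, suppose that each queue has a dedicated stream of rate $\lambda_0>0$ and a server of rate $\nu$. Further tasks arrive at rate $N\lambda$ and sample two queues with replacement. If the lengths are $i$ and $j$, the task joins the first queue with an arbitrary probability $\varpi(i,j)$, and the second one otherwise. Then $S(i,\cdot)=\nu$ for $i\geq1$, and
\[
K(i,j)=\lambda_0+\lambda\big(\varpi(i,j)+1-\varpi(j,i)\big).
\]
This covers joining the shorter queue, threshold rules, preference for idle servers and noisy versions of these. The lower bound on $K$ corresponds to the dedicated streams. It excludes the pure supermarket model, in which $\lambda_0=0$.

\subsection{The mean-field limit}
Define the arrival and departure fluxes $U_i(x):=x_i(Kx)_i$ and $V_i(x):=x_i(Sx)_i$, and the bilinear map
\[
B(x,y)_l:=(Kx)_{l-1}y_{l-1}-\big[(Kx)_l+(Sx)_l\big]y_l+(Sx)_{l+1}y_{l+1},\qquad y_{-1}:=0.
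\]
With $\|y\|_{[R]}:=\sum_lR^l|y_l|$, we have
\begin{equation}\label{bilinear}
\|B(x,y)\|_{[R]}\leq4bR\,\|x\|_1\|y\|_{[R]},\qquad R\geq1.
\end{equation}
The mean-field limit is the unique solution in $\mathcal P$ of
\begin{equation}\label{ode}
\dot\varrho(t)=B(\varrho(t),\varrho(t)),\qquad\varrho(0)=e_0.
\end{equation}
Thus $\varrho(t)$ is the law at time $t$ of a birth and death process with rates $\lambda_l(t):=(K\varrho(t))_l$ and $\mu_l(t):=(S\varrho(t))_l$. We have $\dot\varrho_l\geq a\varrho_{l-1}-2b\varrho_l$, and the arrivals to any queue are dominated by a Poisson process of rate $b$. Therefore
\begin{equation}\label{tails}
e^{-2bt}\frac{(at)^l}{l!}\leq\varrho_l(t)\leq\sum_{k\geq l}\varrho_k(t)\leq\frac{(bt)^l}{l!},\qquad
\E\sup_{s\leq t}\sum_{k\geq l}\varrho^N_k(s)\leq\frac{(bt)^l}{l!}.
\end{equation}

\subsection{Stability of the inverse problem}
For $f=(f_0,\dots,f_J)\in\mathbb R^{J+1}$, set
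\[
\|f\|_{(i)}^2:=\int_0^T\varrho_i(t)\Big(\sum_{l=0}^Jf_l\varrho_l(t)\Big)^2dt .
\]
This measures how visible a change of the $i$-th row of a kernel by $f$ is along the trajectory. The following theorem is the analytic core of the paper.

\begin{theo}\label{thm-stab}
There are constants $C=C(a,b,T)$ and $C_{ij}=C_{ij}(a,b,T)$ such that, for all $\theta\in\Theta$, $i\geq0$, $0\leq j\leq J$ and $f\in\mathbb R^{J+1}$,
\begin{align}
|f_j|&\leq C^{\,i+J+1}\sqrt{i!}\;j!\;\|f\|_{(i)},\label{stab1}\\
|f_j|&\leq C_{ij}\,(J+1)^{i+2j+1}\,\|f\|_{(i)}.\label{stab2}
\end{align}
\end{theo}
\proof See Appendix \ref{app-stab}. \carre

\section{Statistical inference of the interaction kernels}\label{inference}
\subsection{The data}
As in \cite{LSSZ}, individual queues are not tracked. The data are the histograms
\[
D^{N,m}:=\{\varrho^N(t_k):0\leq k\leq m\},\qquad t_k:=kT/m,
\]
and we write $I_k:=(t_{k-1},t_k]$. We fix $\eps\in(0,1/4]$, as small as we wish, and let $m=m_N$ satisfy one of two conditions:
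\begin{itemize}
\item[(A)] $S$ is known, $K$ is unknown, and $m\geq N^{\eps}$;
\item[(B)] $K$ and $S$ are both unknown, and $m\geq N^{1+\eps}$.
\end{itemize}
The letter $H$ denotes the kernel being estimated. Thus $H=K$ under (A), and $H=K$ or $H=S$ under (B). When $H=S$, only rows $i\geq1$ are considered.

The two cases are different in nature. Adding the same constant to $K(i,i+1)$ and $S(i+1,i)$ does not change (\ref{ode}). Under (B), arrivals must therefore be separated from departures by means of the fluctuations.

\subsection{Least square estimator (LSE)}
\paragraph{The least square function:}
Let $J:=\lceil2L_N/3\rceil$ and $\phi(x):=(x_0,\dots,x_J)^\top$, and fix a row $i$. The minimizer of
\[
f\longmapsto\int_0^T\varrho_i(t)\big[(H\varrho(t))_i-\phi(\varrho(t))^\top f\big]^2dt
\]
solves the normal equations
\begin{equation}\label{normal}
Gf=\int_0^T\phi(\varrho)\,\varrho_i(H\varrho)_i\,dt,\qquad G:=\int_0^T\varrho_i\,\phi(\varrho)\phi(\varrho)^\top dt.
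\end{equation}
Note that $f^\top Gf=\|f\|^2_{(i)}$, so $G$ is invertible by Theorem \ref{thm-stab}.

\paragraph{The approximate LSE:}
Let $p:=\lceil1/\eps\rceil$. On $I_k$, let $\tr$ be the Lagrange polynomial of degree at most $p$ through $p+1$ consecutive snapshots which include those at $t_{k-1}$ and $t_k$. The net flow from level $i$ to level $i+1$ during $I_k$ is observed and equals
\[
\xi_{i,k}:=\sum_{l>i}\big[\varrho^N_l(t_k)-\varrho^N_l(t_{k-1})\big].
\]
With $\xi_{i,m+1}:=0$, we estimate the flux $\int_{I_k}\varrho_i(H\varrho)_i\,dt$ by
\begin{equation}\label{resp}
Y_k:=\begin{cases}
\xi_{i,k}+\int_{I_k}V_{i+1}(\tr(t))\,dt&\text{under (A)},\\[2pt]
\frac12\big[N\xi_{i,k}(\xi_{i,k}-\xi_{i,k+1})+\xi_{i,k}\big]&\text{under (B), if }H=K,\\[2pt]
\frac12\big[N\xi_{i-1,k}(\xi_{i-1,k}-\xi_{i-1,k+1})-\xi_{i-1,k}\big]&\text{under (B), if }H=S.
\end{cases}
\end{equation}
Put $\phi_k:=\phi(\varrho^N(t_{k-1}))$. The empirical version of (\ref{normal}) gives the estimator
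\begin{equation}\label{lse}
\big(\hat H(i,0),\dots,\hat H(i,J)\big)^\top:=\hat G^{-1}\sum_{k=1}^m\phi_kY_k,\qquad
\hat G:=\sum_{k=1}^m\phi_k\int_{I_k}\tr_i(t)\,\phi(\tr(t))^\top dt .
\end{equation}
Its standard error is estimated by
\[
\hat s_{ij}:=\Big|\frac1N\sum_{k=1}^m(\hat G^{-1}\phi_k)_j^2\,Y'_k\Big|^{1/2},
\]
where $Y'_k:=2Y_k-\xi_{i,k}$ under (A) and $Y'_k:=Y_k$ under (B). If $\hat G$ is singular, these quantities are defined arbitrarily. Each row requires one linear system of size $J+1$, and the values of $a$ and $b$ are not needed.

\subsection{Consistency of the LSE}
The estimator is consistent on a triangle of entries which grows with $N$.

\begin{theo}\label{thm-cons}
Suppose that the network starts empty and that (A) or (B) holds. Then
\[
\lim_{N\to\infty}\ \sup_{\theta\in\Theta}\Pp_\theta\Big(\max_{i+2j\leq(1-\eps)L_N}|\hat H(i,j)-H(i,j)|>N^{-\eps/3}\Big)=0.
\]
\end{theo}
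\proof See Appendix \ref{app-upper}. \carre

\subsection{Rate of convergence and asymptotic normality of the LSE}
For a fixed entry, the presence of infinitely many other unknowns costs only a power of $L_N$.

\begin{theo}\label{thm-rate}
Suppose that the network starts empty and that (A) or (B) holds. Fix $i$ and $j$, and let $r_N(i,j)$ be given by (\ref{rate}). Then
\[
\lim_{u\to\infty}\limsup_{N\to\infty}\ \sup_{\theta\in\Theta}\Pp_\theta\big(|\hat H(i,j)-H(i,j)|>u\,r_N(i,j)\big)=0.
\]
Moreover, for every $\theta\in\Theta$,
\[
\frac{\hat H(i,j)-H(i,j)}{\hat s_{ij}}\xrightarrow{\ \rm d\ }\mathcal N(0,1)\qquad\text{as }N\to\infty.
\]
\end{theo}
\proof See Appendix \ref{app-upper}. \carre

\section{Optimality of the inference scheme}\label{optimal}
In this section the statistician is given much more information. Fix $\nu\in[a,b]$, and let $\Theta_\nu\subset\Theta$ be the class in which $S(i,\cdot)=\nu$ for all $i\geq1$. Define
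\[
\mathcal R_N(\delta;i,j):=\inf_{\hat k}\sup_{\theta\in\Theta_\nu}\Pp_\theta\big(|\hat k-K(i,j)|\geq\delta\big),
\]
where $\hat k$ ranges over all estimators based on the complete paths $\{X^N_n(t):n\leq N,\ t\leq T\}$.

\subsection{Minimax lower bounds}
\begin{theo}\label{thm-lower}
Suppose that the network starts empty.
\begin{itemize}
\item[(i)] For all $i,j$, there is $c>0$ such that $\liminf_N\mathcal R_N(c\,r_N(i,j);i,j)\geq1/4$.
\item[(ii)] If $i_N+2j_N\geq(1+\eps)L_N$, then $\liminf_N\mathcal R_N\big((b-a)/4;i_N,j_N\big)\geq1/2$.
\end{itemize}
The same statements hold for the entries $S(i,j)$, $i\geq1$, when $K$ is a known constant and $S$ is unknown.
\end{theo}
\proof See Appendix \ref{app-lower}. \carre

\begin{rem}
Theorems \ref{thm-rate} and \ref{thm-lower} show that $r_N(i,j)$ is the minimax rate, over $\Theta_\nu$ under (A) and over $\Theta$ under (B). Aggregation and discrete sampling therefore cost nothing in the rate. Theorems \ref{thm-cons} and \ref{thm-lower} place the threshold for consistency at $i+2j\sim L_N$. The weight $2$ has a simple meaning: if all other entries were known, the information on $K(i,j)$ carried by the mean-field trajectory would be of order $N\int_0^T\varrho_i\varrho_j^2\,dt$. Ignorance of the other entries does not move this threshold to first order.
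\end{rem}

\subsection{The role of the initial condition}
The next result shows that starting empty is more than a technical convenience.

\begin{theo}\label{thm-start}
Suppose that the initial lengths are i.i.d.\ with a known law $\pi$.
\begin{itemize}
\item[(i)] Assume that $\pi\neq e_0$ and $\sum_lR^l\pi_l<\infty$ for every $R>0$. Then, for every $i$ and every $\delta>0$,
\[
\liminf_{N\to\infty}\mathcal R_N(N^{-\delta};i,0)\geq1/2.
\]
\item[(ii)] Assume that $\pi_l=(1-\lambda/\nu)(\lambda/\nu)^l$ with $a<\lambda<\nu$. Then, for all $i,j$, there is $c>0$ such that
\[
\mathcal R_N\big(c\min(1,T^{-1/2});i,j\big)\geq1/4\qquad\text{for all }N\text{ and }T.
\]
This remains true if the supremum is restricted to kernels for which $\pi$ is a mean-field equilibrium.
\end{itemize}
\end{theo}
\proof See Appendix \ref{app-lower}. \carre

\medskip
For instance, if each server initially holds one task with probability $0.01$, the minimax rate for $K(i,0)$ deteriorates from $N^{-1/2+o(1)}$ to $N^{-o(1)}$. Part (ii) bears on the stationary approach suggested in \cite{LSSZ}. From this equilibrium, consistency requires $T\to\infty$, however many servers there are.

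\subsection{Beyond pairwise interaction}
Rates that are quadratic in the empirical measure arise when three queues interact at a time. Our results cannot be extended to this class.

\begin{prop}\label{prop-three}
Let $\lambda,\nu>0$. There is a quadratic form $W$ in $(x_0,\dots,x_4)$, not identically zero on $\mathcal P$, with the following property. Let the network start empty, and let every queue have service rate $\nu$ and arrival rate $\lambda+\gamma W(\varrho^N)$, where $\gamma$ ranges over a small neighborhood of $0$. Then the mean-field trajectory does not depend on $\gamma$, and no estimator of $\gamma$ based on the complete paths on $[0,T]$ is consistent as $N\to\infty$.
\end{prop}
\proof See Appendix \ref{app-three}. \carre

\section{Conclusions and perspectives}\label{conc}
We have shown that one start-up transient, seen only through histograms, reveals arbitrary bounded and positive pairwise kernels at a nearly parametric rate. We determined this rate up to constants, as well as the region of entries that can be learned. For the design of experiments, the results suggest emptying the network before observing it. They are asymptotic, and since $L_N$ grows slowly, only the first few entries can be expected to be accessible at practical sizes.

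Several questions remain. We have not determined the smallest number of snapshots for which the rates hold. Kernels that may vanish, such as that of the pure supermarket model, require a different analysis, because $\varrho_l$ then vanishes at time $0$ to a higher order than $l$. Theorem \ref{thm-start}(i) leaves out initial laws with heavier tails, and we do not prove that the bound $T^{-1/2}$ in Theorem \ref{thm-start}(ii) is attained uniformly in $N$. Finally, interactions of higher order might be recovered from several transients with different initial states.

\appendix

\section{Proof of Theorem \ref{thm-stab}}\label{app-stab}
Constants $C,C_1,\dots$ depend only on $a,b,T$, and $C$ may change from line to line.

The Taylor coefficients of $\varrho$ at $0$ satisfy $c_0=e_0$ and $(n+1)c_{n+1}=\sum_{k=0}^nB(c_k,c_{n-k})$. By (\ref{bilinear}) and induction,
\begin{equation}\label{taylor}
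\|c_n\|_1\leq(4b)^n,\qquad(c_n)_l=0\ \text{ for }l>n,\qquad(c_n)_n=\frac1{n!}\prod_{k<n}K(k,0).
\end{equation}
Hence $\varrho$, $\lambda_l$ and $\mu_l$ extend holomorphically to $|z|<1/(4b)$. Let $r_0:=a/(100b^2)$. For $|z|\leq r_0$ we have $\|\varrho(z)-e_0\|_1\leq a/(24b)$, and therefore
\begin{equation}\label{coef}
\tfrac12\leq|\varrho_0(z)|\leq2,\qquad\tfrac a2\leq|\lambda_l(z)|\leq2b,\qquad|\mu_l(z)|\leq2b,\qquad|\lambda_l'(z)|\leq5b^2.
\end{equation}

\begin{lem}\label{lem-ratio}
For all $l\geq1$ and $|z|\leq r_0$,
\begin{equation}\label{ratio}
\frac{a|z|}{3l}\,|\varrho_{l-1}(z)|\leq|\varrho_l(z)|\leq\frac{4b|z|}{l}\,|\varrho_{l-1}(z)|.
\end{equation}
\end{lem}
\proof Fix $n\geq1$. Keeping the functions $\lambda_l,\mu_l$ fixed, let $y=(y_0,\dots,y_n)$ solve the finite linear system
\[
y_l'=\lambda_{l-1}y_{l-1}-(\lambda_l+\mu_l)y_l+\mu_{l+1}y_{l+1},\qquad y(0)=e_0,\qquad y_{-1}=y_{n+1}=0.
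\]
Since $\varrho_{n+1}(z)=O(z^{n+1})$, we have $y_l-\varrho_l=O(z^{n+2})$. Gronwall's lemma along rays gives $\|y(z)\|_1\leq e^{8br_0}$ for $|z|\leq r_0$. By the Schwarz lemma, $y_l\to\varrho_l$ in the open disc as $n\to\infty$. It thus suffices to prove (\ref{ratio}) for $y$.

For $1\leq l\leq n$, define the meromorphic function $u_l$ by
\[
1+u_l=\frac{z\lambda_{l-1}y_{l-1}}{l\,y_l},
\]
and put $u_0:=0$. By (\ref{taylor}), $u_l(0)=0$. The system can be written as
\[
\frac{zy_l'}{y_l}=l(1+u_l)+z\alpha_l,\qquad\alpha_l:=-\lambda_l-\mu_l+\frac{z\lambda_l\mu_{l+1}}{(l+1)(1+u_{l+1})},
\]
where the last fraction is absent for $l=n$. Taking the logarithmic derivative of $1+u_l$, we obtain
\begin{equation}\label{key}
\frac{zu_l'}{1+u_l}+l\,u_l=(l-1)u_{l-1}+z\beta_l,\qquad\beta_l:=\frac{\lambda_{l-1}'}{\lambda_{l-1}}+\alpha_{l-1}-\alpha_l.
\end{equation}

We claim that $\max_l|u_l|<1/2$ on $|z|\leq r_0$. Otherwise, take a point $z_0$ of smallest modulus at which this fails. Then $|u_k|\leq1/2$ on $|z|\leq|z_0|$ for every $k$, and $|u_l(z_0)|=1/2$ for some $l\geq1$. At $z_0$, the angular derivative of $\log|u_l|$ vanishes and its radial derivative is non-negative. Hence $\kappa:=z_0u_l'(z_0)/u_l(z_0)$ is real and non-negative (cf.\ \cite{Jack}). Since $1/(1+u_l(z_0))$ has positive real part, the left side of (\ref{key}) at $z_0$ has modulus
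\[
\frac12\Big|l+\frac{\kappa}{1+u_l(z_0)}\Big|\geq\frac l2 .
\]
On the other hand, (\ref{coef}) gives $|\alpha_k(z_0)|\leq4b+8b^2r_0\leq5b$ and $|\beta_l(z_0)|\leq20b^2/a$. The right side of (\ref{key}) therefore has modulus at most $(l-1)/2+1/5$. This contradiction proves the claim, and (\ref{ratio}) follows from the claim and (\ref{coef}). \carre

\medskip
Next, we record two facts on polynomials. Write $|h|_i^2:=\int_0^1t^ih(t)^2dt$, and let $[t^j]P$ be the coefficient of $t^j$ in $P$.

\begin{lem}\label{lem-poly}
Every real polynomial $P$ of degree at most $n$ satisfies $\max_{|z|\leq1}|P(z)|\leq2\cdot3^i8^n|P|_i$. Moreover, for $n\geq j$,
\[
\max\big\{[t^j]P:\deg P\leq n,\ |P|_i=1\big\}\asymp(n+1)^{i+2j+1},
\]
with constants depending only on $i$ and $j$.
\end{lem}
\proof The shifted Jacobi polynomials
\[
P_k(t)=\sqrt{2k+i+1}\,\sum_{j=0}^k(-1)^j\binom kj\binom{k+i+j}{k}t^j
\]
are orthonormal for $|\cdot|_i$ \cite[Chapter IV]{Szego}. Bounding the second binomial coefficient by $2^{k+i+j}$ gives $|P_k|\leq\sqrt{2k+i+1}\,2^i6^k$ on the unit disc. By the Cauchy--Schwarz inequality, $|P|\leq\sqrt{i+1}\,2^i(n+1)6^n|P|_i$ there, which implies the first statement. The square of the maximum in the second statement equals $\sum_{k=j}^n(2k+i+1)\binom kj^2\binom{k+i+j}{k}^2$, and the $k$-th term is of order $(k+1)^{2i+4j+1}$. \carre

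\medskip
We now prove the theorem. Let $g:=\sum_{l\leq J}f_l\varrho_l$ and $s:=\min(T,r_0/16)$, and set
\[
h(z):=g(sz),\qquad h^*:=\max_{|z|\leq1}|h(z)|,\qquad\Phi:=\max_{l\leq J}|f_l|/l! .
\]
By (\ref{tails}),
\begin{equation}\label{hnorm}
|h|_i\leq C^{i+1}\sqrt{i!}\,\|f\|_{(i)}.
\end{equation}

\noindent(a) {\em The coefficients are controlled by $h^*$.} By Lemma \ref{lem-ratio}, the functions $g_l:=\varrho_l^{-1}\sum_{k=l}^Jf_k\varrho_k$ are holomorphic in $|z|<r_0$. They satisfy $g_l(0)=f_l$ and
\[
g_l=\big(g_{l-1}-g_{l-1}(0)\big)\frac{\varrho_{l-1}}{\varrho_l}.
\]
By (\ref{ratio}) and the maximum principle, $\max_{|z|\leq s}|g_l|\leq\frac{6l}{as}\max_{|z|\leq s}|g_{l-1}|$. As $|g_0|\leq2|g|$, this yields $\Phi\leq2(6/(as))^Jh^*$. Conversely, (\ref{ratio}) gives $|\varrho_l(z)|\leq2\cdot25^{-l}/l!$ for $|z|\leq r_0$. Hence
\begin{equation}\label{doubling}
\max_{|z|\leq16}|h(z)|\leq3\Phi\leq C_1^{J+1}h^*.
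\end{equation}

\noindent(b) {\em From the disc to the interval.} Let $n\geq J$ be the smallest integer with $2^n\geq2\cdot3^{i+1}C_1^{J+1}$, so that $n\leq C(i+J+1)$. Put $A:=3^{i+1}8^n$. Let $P$ be the Taylor polynomial of $h$ of degree $n$, and $\eta:=\max_{|z|\leq1}|h-P|$. Cauchy's estimates and (\ref{doubling}) give $\eta\leq16^{-n}C_1^{J+1}h^*$, so $A\eta\leq h^*/2$. By Lemma \ref{lem-poly},
\[
h^*\leq2\cdot3^i8^n(|h|_i+\eta)+\eta\leq A|h|_i+h^*/2 .
\]
Thus $h^*\leq2A|h|_i$ and $\eta\leq|h|_i$. The first of these bounds, with (\ref{hnorm}) and (\ref{doubling}), proves (\ref{stab1}).

\smallskip
\noindent(c) {\em The first coefficients.} The second bound gives $|P|_i\leq2|h|_i$. By Lemma \ref{lem-poly} and (\ref{hnorm}), for $k\leq j$,
\[
\big|[t^k]P\big|\leq C_{ij}(J+1)^{i+2j+1}\|f\|_{(i)}.
\]
Moreover, $[t^k]P=s^k\sum_{l\leq k}(c_k)_lf_l$. By (\ref{taylor}), these equations for $k=0,\dots,j$ form a triangular system for $f_0,\dots,f_j$, whose inverse is bounded in terms of $j,a,b,T$. This proves (\ref{stab2}). \carre

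\section{Proofs of Theorems \ref{thm-cons} and \ref{thm-rate}}\label{app-upper}
Throughout, $N$ is large and $i\leq(1-\eps)L$. We will use the relations
\begin{equation}\label{Lfacts}
N^{1-o(1)}=L^L\leq N,\qquad C^L=N^{o(1)},\qquad x^l/l!\leq e^{xL}L^{-l}\quad(x\geq0),\qquad l!\leq L^l\quad(l\leq L).
\end{equation}
We write $X\prec u$ if, for every $\delta>0$, there is $c>0$ such that $\Pp_\theta(|X|>N^\delta u)\leq N^{-c}$ for all large $N$, uniformly in $\theta$, in $m$ and in the indices involved. For deterministic $X$ this means $|X|\leq N^{o(1)}u$. By Markov's inequality, $\E|X|\prec u$ implies $X\prec u$. The relation is stable under products of finitely many factors, and under sums and maxima of $O(L^2)$ terms. In particular, the choice of norm on vectors and matrices of size $J+1$ is irrelevant. By (\ref{tails}) and (\ref{Lfacts}),
\begin{equation}\label{tails2}
\sup_{t\leq T}\sum_{l\geq i}\varrho_l^N(t)\prec L^{-i},\qquad\sup_{t\leq T}\sum_{l>J}\varrho_l^N(t)\prec N^{-2/3}.
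\end{equation}

We first need a law of large numbers which is accurate at sparsely occupied levels. Let $\|\cdot\|_*:=\|\cdot\|_{[\sqrt L]}$.

\begin{lem}\label{lem-lln}
If $m\geq N^\eps$, then
\[
\sup_{t\leq T}\big(\|\varrho^N(t)-\varrho(t)\|_*+\|\tr(t)-\varrho(t)\|_*\big)\prec N^{-1/2},\qquad\int_0^T\|\tr(t)-\varrho^N(t)\|_*\,dt\prec N^{-1/2-\eps/2}.
\]
\end{lem}
\proof Write $\varrho^N(t)=e_0+\int_0^tB(\varrho^N,\varrho^N)du+M(t)$. The coordinate $M_l$ is a martingale whose predictable variation has density $N^{-1}(U_{l-1}+U_l+V_l+V_{l+1})(\varrho^N)$, with $U_{-1}=0$. By (\ref{tails}), this density has mean at most $C^{l+1}/(N\,l!)$. Doob's inequality gives, for $R\geq1$,
\[
\E\sup_{s\leq u\leq t}\|M(u)-M(s)\|_{[R]}\leq2\sqrt{\frac{t-s}N}\sum_lR^l\Big(\frac{C^{l+1}}{l!}\Big)^{1/2}\leq e^{CR^2}\sqrt{\frac{t-s}N}.
\]
The process $Z:=\varrho^N-\varrho$ has drift $B(\varrho^N,Z)+B(Z,\varrho)$, and $\|\varrho(t)\|_{[R]}\leq e^{bRT}$. By (\ref{bilinear}),
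\[
\|Z(t)-Z(s)\|_{[R]}\leq\|M(t)-M(s)\|_{[R]}+4bR\int_s^t\big(\|Z\|_{[R]}+e^{bRT}\|Z\|_1\big)du.
\]
Apply Gronwall's lemma first with $R=1$ and then with $R=\sqrt L$. Since $e^{CL}=N^{o(1)}$, we get
\begin{equation}\label{Zbound}
\E\sup_{t\leq T}\|Z(t)\|_*\prec N^{-1/2},\qquad\E\|Z(t)-Z(s)\|_*\prec N^{-1/2}|t-s|^{1/2},
\end{equation}
uniformly in $s$ and $t$.

We have $\tr(t)=\sum_kv_k(t)\varrho^N(t_k)$, where the weights are deterministic, $\sum_kv_k=1$, $\sum_k|v_k|\leq C_p$, and only nodes within distance $pT/m$ of $t$ occur. Differentiating (\ref{ode}) repeatedly and using (\ref{bilinear}), we find $\sup_t\|\varrho^{(p+1)}(t)\|_*\prec1$. The weights reproduce polynomials of degree $p$, so Taylor's formula gives
\[
\sup_t\Big\|\sum_kv_k(t)\varrho(t_k)-\varrho(t)\Big\|_*\prec m^{-p-1}\leq N^{-1}.
\]
Up to this error, $\tr(t)-\varrho(t)$ equals $\sum_kv_k(t)Z(t_k)$, and $\tr(t)-\varrho^N(t)$ equals $\sum_kv_k(t)(Z(t_k)-Z(t))$. The lemma now follows from (\ref{Zbound}). \carre

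\medskip
Let $A_l(t)$ count the arrivals to queues of length $l$ up to time $t$, and let $D_l(t)$ count the departures from such queues. Define the martingales
\[
M_l^+(t):=\frac{A_l(t)}N-\int_0^tU_l(\varrho^N)du,\qquad M_l^-(t):=\frac{D_l(t)}N-\int_0^tV_l(\varrho^N)du.
\]
In the three cases of (\ref{resp}), let $(\cM,q)$ be, respectively,
\[
(M_i^+-M_{i+1}^-,\ U_i+V_{i+1}),\qquad(M_i^+,\ U_i),\qquad(M_i^-,\ V_i).
\]
Then $d\langle\cM\rangle=N^{-1}q(\varrho^N)dt$, and $ax_i\leq q(x)\leq b(x_i+x_{i+1})$ on $\mathcal P$. Put $\sigma:=(NL^i)^{-1/2}$, so that $\sigma\geq1/N$ and $\E\langle\cM\rangle_T\prec\sigma^2$. For a predictable process $\zeta$, truncation at $N^\delta u$ and the $L^2$ isometry show that
\begin{equation}\label{mart}
\sup_t|\zeta(t)|\prec u\quad\Longrightarrow\quad\int_0^T\zeta\,d\cM\prec u\sigma .
\end{equation}
Let $f:=(H(i,0),\dots,H(i,J))^\top$, and define $d_k$ by
\begin{equation}\label{regress}
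Y_k=\int_{I_k}\tr_i\,\phi(\tr)^\top f\,dt+\cM(t_k)-\cM(t_{k-1})+d_k .
\end{equation}

\begin{lem}\label{lem-resp}
If each $\zeta_k$ is $\mathcal F_{t_{k-1}}$-measurable and $\max_k|\zeta_k|\prec1$, then $\sum_k\zeta_kd_k\prec\sigma N^{-\eps/2}$.
\end{lem}
\proof We have
\[
\big|\varrho_i^N(H\varrho^N)_i-\tr_i\,\phi(\tr)^\top f\big|\leq b\,\varrho_i^N\sum_{l>J}\varrho_l^N+b\,\varrho_i^N\|\varrho^N-\tr\|_1+b\,C_p|\varrho_i^N-\tr_i|.
\]
By (\ref{tails2}) and Lemma \ref{lem-lln}, the integral of the right side over $[0,T]$ is
\[
\prec L^{-i}N^{-2/3}+L^{-i/2}N^{-1/2-\eps/2}\prec\sigma N^{-\eps/2}.
\]
The same bound holds for $\int_0^T|V_{i+1}(\tr)-V_{i+1}(\varrho^N)|dt$. Under (A),
\begin{equation}\label{xi}
\xi_{i,k}=\int_{I_k}(U_i-V_{i+1})(\varrho^N)dt+\cM(t_k)-\cM(t_{k-1}),
\end{equation}
so $\sum_k|d_k|\prec\sigma N^{-\eps/2}$, and the lemma follows in this case.

Assume now (B). Let $l=i$ if $H=K$, and $l=i-1$ if $H=S$. Put $X:=A_l-D_{l+1}$ and $X_k:=N\xi_{l,k}$, and let $n_k$ be the number of jumps of $X$ in $I_k$. The increments of $A_l$ and $D_{l+1}$ over $I_k$ are $(n_k\pm X_k)/2$. Hence $NY_k$ is the increment of $A_i$ (if $H=K$) or of $D_i$ (if $H=S$), plus
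\[
\eta_k:=\tfrac12\big(X_k^2-n_k-X_kX_{k+1}\big)=\int_{I_k}\big(X(t-)-X(t_{k-1})\big)dX(t)-\tfrac12X_kX_{k+1}.
\]
It remains to prove that $N^{-1}\sum_k\zeta_k\eta_k\prec\sigma N^{-\eps/2}$. By truncation and scaling, we may assume $|\zeta_k|\leq1$. Put $\Delta:=T/m$ and $\tau:=N\Delta\leq TN^{-\eps}$, and recall that the total jump rate of the network is at most $2bN$.

\smallskip
\noindent(a) {\em Second moments.} If $n_k=0$, then $\eta_k=0$. Otherwise, let $n'$ be the number of jumps of the network after the first jump of $X$ in $I_k$ and up to time $t_{k+1}$. Then $|\eta_k|\leq(1+n')^2\one_{\{n'\geq1\}}$. By the strong Markov property, $n'$ is conditionally dominated by a Poisson variable of mean $4b\tau$. Thus $\E\eta_k^2\leq C\tau\,\E n_k$, and (\ref{tails}) gives
\[
\sum_{k=1}^m\E\eta_k^2\prec\tau NL^{-i}=\tau N^2\sigma^2.
\]

\noindent(b) {\em Conditional means.} Let $k<m$ and $\E_k:=\E[\,\cdot\,|\mathcal F_{t_{k-1}}]$. The drift of $X$ is $\beta(t):=N(U_l-V_{l+1})(\varrho^N(t))$. It satisfies $|\beta|\leq bN$ and changes by at most $6b$ at each jump of the network. We have
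\[
\E_k\eta_k=\E_k\int_{I_k}\big(X(t)-X(t_{k-1})\big)\beta(t)\,dt-\frac12\E_k\Big[X_k\int_{I_{k+1}}\beta(t)\,dt\Big].
\]
The number of jumps of the network in $I_k\cup I_{k+1}$ has conditional second moment $O(\tau)$. Replacing $\beta(t)$ by $\beta_0:=\beta(t_{k-1})$ therefore causes an error $O(\Delta\tau)$. For the same reason, $\E_k[X(t)-X(t_{k-1})]=\beta_0(t-t_{k-1})+O(\Delta\tau)$ on $I_k$. Since $|\beta_0|\Delta\leq b\tau$, each of the two terms above equals $\beta_0^2\Delta^2/2+O(\Delta\tau)$. Hence $\sum_{k<m}|\E_k\eta_k|\leq C\tau$.

\smallskip
The variable $\eta_k$ is $\mathcal F_{t_{k+1}}$-measurable. Thus the even and the odd terms of $\sum_{k<m}\zeta_k(\eta_k-\E_k\eta_k)$ form two martingales. These martingales and the last term $\zeta_m\eta_m$ are controlled by (a). Together with (b), this gives
\[
\frac1N\sum_k\zeta_k\eta_k\prec\sqrt\tau\,\sigma+\frac\tau N\prec\sigma N^{-\eps/2}.
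\]
\carre

\paragraph{Linear expansion of the estimator.}
Let $\Lambda:={\rm diag}(1,L,\dots,L^J)$, and define
\[
\psi(t):=\Lambda\phi(\varrho(t)),\qquad\psi_k:=\Lambda\phi_k,\qquad\Gamma:=L^i\Lambda G\Lambda,\qquad\hat\Gamma:=L^i\Lambda\hat G\Lambda .
\]
Consider a level $l\leq(1-\eps)L$. This includes $l=i$ and all $l\leq J$. By (\ref{ode}) and (\ref{tails}), $\sup_tL^l(\varrho_l+|\dot\varrho_l|)\prec1$. By Lemma \ref{lem-lln},
\[
\sup_tL^l\big(|\varrho_l^N-\varrho_l|+|\tr_l-\varrho_l|\big)\prec L^{l/2}N^{-1/2}\leq N^{-\eps/2}.
\]
It follows that
\begin{equation}\label{design}
\sup_t|\psi(t)|\prec1,\qquad\max_k\sup_{t\in I_k}|\psi_k-\psi(t)|\prec N^{-\eps/2},\qquad\hat\Gamma-\Gamma\prec N^{-\eps/2}.
\end{equation}
For $v\in\mathbb R^{J+1}$, (\ref{stab1}) and (\ref{Lfacts}) give
\[
v^\top\Gamma v=L^i\|\Lambda v\|_{(i)}^2\geq C^{-2(i+J+1)}\max_lv_l^2 .
\]
Thus $\Gamma^{-1}\prec1$. Consequently, $\hat\Gamma$ is invertible outside an event of polynomially small probability, and $\hat\Gamma^{-1}-\Gamma^{-1}\prec N^{-\eps/2}$. By (\ref{lse}) and (\ref{regress}), for $j\leq J$,
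\[
\hat H(i,j)-H(i,j)=L^{i+j}\Big(\hat\Gamma^{-1}\sum_k\psi_k\big[\cM(t_k)-\cM(t_{k-1})+d_k\big]\Big)_j .
\]
Introduce the deterministic weight $w(t):=(G^{-1}\phi(\varrho(t)))_j=L^{i+j}(\Gamma^{-1}\psi(t))_j$, which satisfies $\sup_t|w(t)|\prec L^{i+j}$. Note that $L^{i+j}\sigma=(L^{i+2j}/N)^{1/2}$. From (\ref{mart}), (\ref{design}) and Lemma \ref{lem-resp}, we obtain
\begin{equation}\label{expansion}
\hat H(i,j)-H(i,j)-\int_0^Tw\,d\cM\prec\Big(\frac{L^{i+2j}}N\Big)^{1/2}N^{-\eps/2},\qquad\int_0^Tw\,d\cM\prec\Big(\frac{L^{i+2j}}N\Big)^{1/2}.
\end{equation}

\paragraph{Proof of Theorem \ref{thm-cons}.}
If $i+2j\leq(1-\eps)L$, then $j\leq J$ and $L^{i+2j}\leq N^{1-\eps}$. By (\ref{expansion}), the error is $\prec N^{-\eps/2}$. A union bound over the $O(L^2)$ entries completes the proof. \carre

\paragraph{Proof of Theorem \ref{thm-rate}.}
For fixed $i$ and $j$, the remainder in (\ref{expansion}) is $\prec N^{-1/2-\eps/2}$. By (\ref{stab2}),
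\[
\int_0^T\varrho_iw^2dt=(G^{-1})_{jj}=\max_{v\neq0}\frac{v_j^2}{v^\top Gv}\leq C_{ij}^2(J+1)^{2(i+2j+1)}.
\]
By (\ref{tails}), $\E q(\varrho^N(t))\leq b(bt)^i/i!\leq be^{2bT}(b/a)^i\varrho_i(t)$. Hence $\E(\int_0^Tw\,d\cM)^2=O(r_N(i,j)^2)$ uniformly in $\theta$, and Chebyshev's inequality gives the first assertion.

For the second, put $s_N^2:=N^{-1}\int_0^Tw^2q(\varrho)dt$. Then
\[
Ns_N^2\geq a(G^{-1})_{jj}\geq a/G_{jj}\geq a/T,
\]
so the remainder in (\ref{expansion}) is negligible compared with $s_N$. The jumps of the martingale $s_N^{-1}\int w\,d\cM$ are bounded by $N^{-1/2+o(1)}$. By Lemma \ref{lem-lln}, its predictable variation at time $T$ tends to $1$ in probability. These two properties imply that its value at $T$ converges in law to $\mathcal N(0,1)$, by the martingale central limit theorem \cite[Theorem II.5.1]{ABGK}.

Finally, apply (\ref{mart}), (\ref{regress}), (\ref{xi}) and Lemma \ref{lem-resp} with the entries of $\psi_k\psi_k^\top$ as weights. Together with (\ref{tails2}), (\ref{design}) and Lemma \ref{lem-lln}, they give
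\[
\sum_k\psi_k\psi_k^\top Y_k'-\int_0^T\psi\psi^\top q(\varrho)\,dt\prec N^{-\eps/2}.
\]
Since $(\hat G^{-1}\phi_k)_j=L^{i+j}(\hat\Gamma^{-1}\psi_k)_j$, we deduce that $N(\hat s_{ij}^2-s_N^2)\prec N^{-\eps/2}$. Thus $\hat s_{ij}/s_N\to1$ in probability, and Slutsky's lemma applies. \carre

\section{Proofs of Theorems \ref{thm-lower} and \ref{thm-start}}\label{app-lower}
We compare two networks with the same i.i.d.\ initial lengths, of law $\pi$. Under $\theta_0\in\Theta$, the rows of the kernels are constant: $K(l,\cdot)=\lambda_l$, and $S(l,\cdot)=\nu$ for $l\geq1$. The queues are then independent, and we denote their common law at time $t$ by $\varrho(t)$. The alternative $\theta_1\in\Theta$ is obtained by adding a bounded sequence $f$ to the $i$-th row of one of the kernels. Put
\[
g(t):=\sum_lf_l\varrho_l(t),\qquad g^N(t):=\sum_lf_l\varrho^N_l(t).
\]
By Girsanov's formula for counting processes \cite[Section II.7]{ABGK}, changing a jump rate from $x$ to $x+y$ contributes $x\log\frac x{x+y}+y\leq\frac{y^2}{x+y}$ per unit time to the Kullback--Leibler divergence. Under $\theta_0$, $g^N(t)$ has mean $g(t)$ and variance at most $\|f\|_\infty^2/N$. Therefore the divergence ${\rm KL}$ of the laws of the complete paths satisfies
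\begin{equation}\label{kl}
{\rm KL}\leq\frac Na\int_0^T\E_{\theta_0}\big[\varrho^N_i(g^N)^2\big]dt\leq\frac2a\Big(N\int_0^T\varrho_ig^2dt+T\|f\|_\infty^2\Big).
\end{equation}
By Le Cam's two-point bound and Pinsker's inequality \cite[Chapter 2]{Tsy}, under one of the two parameters any estimator of the entry $(i,j)$ errs by at least $|f_j|/2$ with probability at least
\begin{equation}\label{lecam}
\tfrac12\big(1-\sqrt{{\rm KL}/2}\,\big).
\end{equation}

To construct $f$, we use the birth and death polynomials of Karlin and McGregor \cite{KM}. They are given by $Q_0=1$, $Q_1(x)=1+x/\lambda_0$ and
\begin{equation}\label{rec}
\lambda_l(Q_{l+1}-Q_l)=xQ_l+\nu(Q_l-Q_{l-1}),\qquad l\geq1.
\end{equation}
The polynomial $Q_l(x)=\sum_kQ_{l,k}x^k$ has degree $l$, with $Q_{l,l}>0$ and $\sum_k|Q_{l,k}|\leq C_2^l$. If $\pi$ has all exponential moments, then so does $\varrho(t)$, uniformly in $t\leq T$. Summation by parts in the forward equation is then justified and gives
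\begin{equation}\label{eigen}
\sum_lQ_l(x)\varrho_l(t)=e^{xt}\sum_lQ_l(x)\pi_l,\qquad x\in\mathbb C.
\end{equation}

\paragraph{Proof of Theorem \ref{thm-lower}.}
Take $\pi=e_0$ and $\lambda_l=(a+b)/2$ for all $l$.

\smallskip
\noindent(i) Comparing powers of $x$ in (\ref{eigen}) gives $\sum_lQ_{l,k}\varrho_l(t)=t^k/k!$. Let $n:=\lfloor L/4\rfloor$, and let $P$ attain the maximum in Lemma \ref{lem-poly}. For a constant $\gamma>0$, define
\[
\bar f_l:=\frac\gamma{\sqrt N}\sum_{k\leq n}Q_{l,k}\,k!\,T^{-k}\,[t^k]P,\qquad f_l:=\bar f_l\,\one_{\{l\leq L\}}.
\]
Then $\sum_l\bar f_l\varrho_l(t)=\gamma N^{-1/2}P(t/T)$. By Lemma \ref{lem-poly} and Cauchy's estimates, $|[t^k]P|\leq2\cdot3^i8^n$. As $n!\leq N^{1/4}$, we get $|\bar f_l|\leq C_2^lN^{-1/4+o(1)}$. Hence $\|f\|_\infty\leq N^{-1/4+o(1)}$, and $\theta_1\in\Theta_\nu$ for large $N$. By (\ref{tails}) and (\ref{Lfacts}),
\[
\sup_{t\leq T}\big|g(t)-\gamma N^{-1/2}P(t/T)\big|\leq N^{-1/4+o(1)}\sum_{l>L}\frac{(C_2bT)^l}{l!}\leq N^{-5/4+o(1)}.
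\]
Since $\varrho_i(t)\leq(bt)^i/i!$ and $|P|_i=1$, (\ref{kl}) yields ${\rm KL}\leq C\gamma^2+o(1)$. We fix $\gamma$ so small that ${\rm KL}\leq1/2$ for large $N$.

Only the terms $k\leq j$ contribute to $f_j$. By Lemma \ref{lem-poly}, $[t^j]P\asymp n^{i+2j+1}$, while $[t^k]P=O(n^{i+2j-1})$ for $k<j$. Thus $f_j\asymp r_N(i,j)$, and (\ref{lecam}) proves (i).

\smallskip
\noindent(ii) Write $i=i_N$, $j=j_N$ and $n=i+2j$, and take $f=\frac{b-a}2e_j$. Expand $\varrho^N_i(\varrho^N_j)^2$ as an average over triples of queues. At most $3N^2$ triples contain a repetition. By independence, (\ref{tails}) and the inequality $n!\leq3^n\,i!\,j!\,j!$,
\[
N\,\E_{\theta_0}\big[\varrho^N_i(\varrho^N_j)^2\big]\leq N\varrho_i\varrho_j^2+3\min(\varrho_i,\varrho_j)\leq N\frac{(3bT)^n}{n!}+3\frac{(bT)^{\max(i,j)}}{\max(i,j)!}.
\]
By (\ref{Lfacts}), the right side tends to $0$ when $n\geq(1+\eps)L$. Hence ${\rm KL}\to0$, and (\ref{lecam}) proves (ii).

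\smallskip
For the service kernel, take $\lambda_l$ equal to the known constant and $\nu=(a+b)/2$, and add $f$ to the $i$-th row of $S$. The arguments are unchanged. \carre

\paragraph{Proof of Theorem \ref{thm-start}.}
(i) Take $\lambda_l=(a+b)/2$ for $l\geq1$. We will choose $\lambda_0\in(a,b)$ so that the right side of (\ref{eigen}) vanishes at some $x$. Let $(Q_l^{(0)})$ and $(Q_l^{(1)})$ solve (\ref{rec}) with first two values $(1,1)$ and $(0,1)$, respectively. They do not depend on $\lambda_0$, and $Q_l=Q_l^{(0)}+xQ_l^{(1)}/\lambda_0$. The functions
\[
E_0(x):=\sum_l\pi_lQ_l^{(0)}(x),\qquad E_1(x):=x\sum_l\pi_lQ^{(1)}_l(x)
\]
are entire. We have $Q^{(0)}_l(0)=1$ for all $l$, and $Q_l^{(1)}(0)\geq1$ for $l\geq1$. Thus $E_0(0)=1$, $E_1(0)=0$ and $E_1'(0)\geq1-\pi_0>0$. The meromorphic function $E_1/E_0$ is therefore not constant, and by Picard's theorem it omits at most two values. Hence there are $\lambda_0\in(a,b)$ and $x_0\in\mathbb C$ with $E_0(x_0)+E_1(x_0)/\lambda_0=0$. By (\ref{eigen}),
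\[
\sum_lQ_l(x_0)\varrho_l(t)=0\qquad\text{for all }t.
\]

Choose $R\geq2$ with $|Q_l(x_0)|\leq R^l$ for all $l$, and set
\[
f_l:=2N^{-\delta}\,{\rm Re}\,Q_l(x_0)\,\one_{\{R^l\leq N^{\delta/2}\}}.
\]
Then $f_0=2N^{-\delta}$ and $\|f\|_\infty\leq2N^{-\delta/2}$, so $\theta_1\in\Theta_\nu$ for large $N$. Moreover, uniformly in $t\leq T$,
\[
|g(t)|\leq2\sum_{l:\,R^l>N^{\delta/2}}R^l\varrho_l(t)\leq\frac2N\sum_lR^{(1+2/\delta)l}\varrho_l(t)=O(1/N).
\]
By (\ref{kl}), ${\rm KL}\to0$, and (\ref{lecam}) proves (i).

\smallskip
\noindent(ii) Take $\lambda_l=\lambda$ for all $l$, so that $\varrho(t)=\pi$. Let $f_l:=\gamma(\one_{\{l=j\}}-\pi_j)$, where
\[
\gamma:=\min\big(\lambda-a,\ b-\lambda,\ \sqrt a/2\big)\min(1,T^{-1/2}).
\]
Then $\theta_1\in\Theta_\nu$ and $g=0$, so $\pi$ is a mean-field equilibrium under both parameters. By (\ref{kl}), ${\rm KL}\leq2T\gamma^2/a\leq1/2$. Since $f_j=\gamma(1-\pi_j)$, the result follows from (\ref{lecam}). \carre

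\section{Proof of Proposition \ref{prop-three}}\label{app-three}
For $\gamma=0$, the queues are independent $M/M/1$ queues started empty, with common law $\varrho(t)$. Let $\omega_j(t)$ be the probability that a random walk on $\mathbb Z$, started at $0$ with rate $\lambda$ upwards and $\nu$ downwards, is at $j$ at time $t$. We use two classical facts \cite[Chapter III]{Asm}. The queue length at time $t$ has the law of the maximum of the walk on $[0,t]$, and the first passage time of the walk to $j\geq1$ has density $j\omega_j(t)/t$.

Put $\chi_j(x):=\lambda x_{j-1}-\nu x_j$. These facts give
\[
\chi_j(\varrho(t))=\frac d{dt}\sum_{l\geq j}\varrho_l(t)=\frac jt\,\omega_j(t),\qquad j\geq1.
\]
Differentiating the generating function $\sum_j\omega_j(t)z^j=e^{t(\lambda z+\nu/z-\lambda-\nu)}$ in $z$ yields $j\omega_j=t(\lambda\omega_{j-1}-\nu\omega_{j+1})$. Along the trajectory, therefore,
\[
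\chi_j=t\Big(\frac{\lambda\chi_{j-1}}{j-1}-\frac{\nu\chi_{j+1}}{j+1}\Big),\qquad j\geq2.
\]
Eliminating $t$ between the cases $j=2$ and $j=3$, we see that
\[
W:=\chi_2\Big(\frac\lambda2\chi_2-\frac\nu4\chi_4\Big)-\chi_3\Big(\lambda\chi_1-\frac\nu3\chi_3\Big)
\]
satisfies $W(\varrho(t))=0$ for all $t$, while $W(e_1)=\lambda^3/2\neq0$. Hence $\varrho$ solves the mean-field equation for every $\gamma$.

On $\mathcal P$, the form $W$ is a Lipschitz function of five coordinates. When $\gamma=0$, each coordinate of $\varrho^N(t)$ has variance at most $1/N$, so $\E[W(\varrho^N(t))^2]\leq C/N$. As in (\ref{kl}), the divergence between the networks with parameters $0$ and $\gamma$ is then at most $C\gamma^2$ for small $|\gamma|$, where $C$ depends on $\lambda,\nu,T$ but not on $N$. By (\ref{lecam}), no estimator is consistent at both parameters. \carre

\end{document}
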